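\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\SPos}{\mathrm{SPos}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Head}{\mathit{Head}}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{Positive Dependency Graphs: One Induction Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Lifschitz showed that if the strictly positive dependency
graph of a propositional theory has no infinite paths then its pointwise
stable models are stable, and that the same holds for its supported
models when the theory consists of nondisjunctive rules. Their argument
rests on two lemmas about reducts, one of which is used repeatedly in the
proof of the other. We derive both theorems from the definitions using a
single short induction.
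\end{abstract}

\section{Introduction}

This note is about conditions that make it easier to recognize the stable
models of a logic program. The best known of them is due to
\citet{fag94}: in the absence of infinite chains of positive dependencies
between atoms, every supported model is stable.

When rules are replaced by arbitrary formulas \citep{fer05}, positive
dependency can be understood in more than one way. The dependency graph
introduced by \citet{fer06}, with its first-order and infinitary
versions, has been used to generalize Fages' theorem \citep{fer11a,lif13}
and to study pointwise stable models \citep[Theorem~13]{fer11a}.
\citet{fan23} found that a smaller graph, built from strictly positive
occurrences of atoms, suffices for both purposes. If that graph has no
infinite paths then
\begin{enumerate}
\item[(i)] for a set of nondisjunctive rules, supported models are
  stable, and
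\item[(ii)] for an arbitrary propositional theory, pointwise stable
  models are stable.
\end{enumerate}
Most of their effort goes into~(ii), from which they deduce~(i).

We give a simpler proof of these results in their full generality. The
published proof of~(ii) has two lemmas. One transfers the truth of the
reduct from a model~$I$ to sets that may be smaller, and the other
transfers it from a subset~$J$ of~$I$ up to a set of the form
$I\setminus\{M\}$. We compare instead two \emph{arbitrary}
interpretations, with no inclusion assumed between them. The induction
hypothesis then supplies everything for which an auxiliary lemma was
needed, and the steps for conjunction and disjunction become immediate.
The last step, finding an infinite path in $I\setminus J$, is the same as
in the proof by Fandinno and Lifschitz, and its idea goes back to Fages.

The theorems are stated in Section~\ref{sec:thms} and proved in
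Section~\ref{sec:proofs}. The proofs rely on nothing beyond the review in
Section~\ref{sec:review}. In Section~\ref{sec:compare} we compare them
with the original argument.

\section{Review: Reducts and Dependency Graphs}\label{sec:review}

Our terminology follows \citet{fer05} and \citet{fan23}. A
\emph{formula} is an atom, $\bot$, or a combination of two formulas by
$\land$, $\lor$ or~$\to$; negation $\neg F$ abbreviates $F\to\bot$. Sets
of formulas, finite or infinite, are called \emph{propositional
theories}. Sets of atoms are called \emph{interpretations}, and
satisfaction is understood as in classical logic.

An occurrence of a subformula in a formula~$F$ is \emph{strictly
positive} if it lies outside the antecedents of all implications in~$F$.
We write $\SPos(F)$ for the set of atoms with such an occurrence. The
\emph{rules} of~$F$ are the implications that occur in~$F$ strictly
positively; in particular, an implication is a rule of itself. The
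\emph{strictly positive dependency graph} $G^{sp}(T)$ of a theory~$T$ has
the atoms occurring in~$T$ as vertices. Its edges are the pairs $(A,B)$
such that
\[
A\in\SPos(\Head)\quad\text{and}\quad B\in\SPos(\Body)
\]
for some rule $\Body\to\Head$ of a member of~$T$. The graph of the theory
$\{F\}$ is denoted by $G^{sp}(F)$. Paths may repeat vertices, so that any
cycle, even an edge $(A,A)$, gives rise to an infinite path.

To form the \emph{reduct}~$F^I$ of~$F$ with respect to an
interpretation~$I$, substitute~$\bot$ for the maximal subformulas of~$F$
that are false in~$I$. For a theory~$T$, let $T^I=\{F^I : F\in T\}$. Two
properties of reducts can be read off this definition:
\begin{enumerate}
\item[(R1)] $I$ satisfies all subformulas of~$F^I$ other than~$\bot$. In
  particular, all atoms of~$F^I$ are in~$I$.
\item[(R2)] $G^{sp}(T^I)$ is a subgraph of $G^{sp}(T)$.
\end{enumerate}
Indeed, a subformula of~$F^I$ other than~$\bot$ comes from a subformula
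of~$F$ that is true in~$I$, and substituting~$\bot$ for false parts does
not change its truth value in~$I$. As to~(R2), each rule of~$F^I$ comes
from a rule of~$F$, and substituting~$\bot$ adds no strictly positive
atoms to its body or head.

We call~$I$ a \emph{stable model} of~$T$ if $I$ satisfies~$T^I$ and no
proper subset of~$I$ does. If~$I$ is a model of~$T$ then $\bot\notin
T^I$, so that the first of these two conditions holds by~(R1).

\section{When Is a Model Stable?}\label{sec:thms}

The two theorems in this section are due to \citet{fan23}, and we keep
their numbering.

\subsection{Supported Models}

Formulas of the form $\Body\to A$, where $A$ is an atom and $\Body$ is
any formula, are \emph{nondisjunctive rules}. Let~$T$ be a set of such
rules. A model~$I$ of~$T$ is \emph{supported} if, for each $A\in I$,
there is a rule $\Body\to A$ in~$T$ whose body is true in~$I$.

\begin{theorem}\label{th1}
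Let $T$ be a set of nondisjunctive rules such that $G^{sp}(T)$ has no
infinite paths. Then each supported model of~$T$ is stable.
\end{theorem}

For instance, the graph of the rule $((p\to q)\to q)\to p$ has only the
edge $(p,q)$. Hence both supported models of this rule, $\emptyset$
and~$\{p\}$, are stable.

\subsection{Pointwise Stable Models}

A model~$I$ of a theory~$T$ is \emph{pointwise stable} if none of the
sets $I\setminus\{M\}$ with $M\in I$ satisfies~$T^I$.

\begin{theorem}\label{th2}
Let $T$ be a propositional theory such that $G^{sp}(T)$ has no infinite
paths. Then each pointwise stable model of~$T$ is stable.
\end{theorem}

Even cycles of length one have to be excluded here. Consider the formula
\[
(p\to q)\land(((q\to p)\to p)\to p),
\]
which \citet[Section~4.2]{fan23} use in their discussion of loops. It is
its own reduct with respect to $\{p,q\}$. It is false in $\{p\}$ and
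in~$\{q\}$, but true in~$\emptyset$, so that $\{p,q\}$ is pointwise
stable without being stable. The edges of the graph are $(q,p)$ and
$(p,p)$.

\section{Proofs of Theorems}\label{sec:proofs}

We say that a formula \emph{separates $X$ from~$Y$} if it is true in the
interpretation~$X$ and false in the interpretation~$Y$.

\begin{lemma}
Let $F$ be a formula, and let $I$ be an interpretation satisfying all
subformulas of~$F$ other than~$\bot$. For any interpretations $X$
and~$Y$, if $F$ separates $X$ from~$Y$ then there is an atom~$A$ in
$\SPos(F)\setminus Y$ such that
\begin{enumerate}
\item[(a)] $A\in X$, or
\item[(b)] $G^{sp}(F)$ has an edge from~$A$ to an atom outside~$X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on~$F$, with $I$ fixed and $X$, $Y$ arbitrary. The
assumption about~$I$ is inherited by subformulas. Since $F$ is true
in~$X$, it is not~$\bot$. If it is an atom then (a) holds for $A=F$.

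If some proper strictly positive subformula of~$F$ separates $X$
from~$Y$ then we apply the induction hypothesis to that subformula: its
strictly positive atoms and its rules are among those of~$F$. This covers
every conjunction (take a term that is false in~$Y$) and every
disjunction (take a term that is true in~$X$).

It remains to consider the case when $F$ is $\Body\to\Head$ and $\Head$
does not separate $X$ from~$Y$. In~$Y$, $\Body$ is true and $\Head$ is
false. Hence $\Head$ is false in~$X$ too, and so is $\Body$, because $X$
satisfies~$F$. On the other hand, $\Body$ is not~$\bot$, because it is
true in~$Y$. So $I$ satisfies both $\Body$ and~$F$, and therefore
satisfies $\Head$. Thus
\begin{center}
$\Head$ separates $I$ from~$Y$,\qquad $\Body$ separates $I$ from~$X$.
\end{center}
By the induction hypothesis, there exist atoms
$A\in\SPos(\Head)\setminus Y$ and $B\in\SPos(\Body)\setminus X$. Then
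$A\in\SPos(F)\setminus Y$, and $(A,B)$ is an edge as required in~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $I$ be a pointwise stable model of~$T$, and suppose that $T^I$ is
satisfied by a proper subset~$J$ of~$I$. Take any $M\in I\setminus J$. By
pointwise stability, some member~$F$ of~$T^I$ separates $J$ from
$I\setminus\{M\}$. By~(R1), the lemma is applicable to~$F$, and all atoms
of~$F$ are in~$I$. Hence the atom~$A$ given by the lemma can only be~$M$.
Since $M\notin J$, alternative~(b) holds: $G^{sp}(T^I)$ has an edge
from~$M$ to an element of $I\setminus J$.

Thus every element of the nonempty set $I\setminus J$ has an edge into
that set. Following these edges we get an infinite path in $G^{sp}(T^I)$,
and by~(R2) in $G^{sp}(T)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $I$ be a supported model of~$T$, and suppose again that $T^I$ is
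satisfied by a proper subset~$J$ of~$I$. For any $M\in I\setminus J$,
choose a rule $\Body\to M$ in~$T$ whose body is true in~$I$. Its reduct
$\Body^I\to M$ is true in~$J$, so that $\Body^I$ separates $I$ from~$J$.
By~(R1) and the lemma, $\SPos(\Body^I)$ contains an element of
$I\setminus J$, and $G^{sp}(T^I)$ has an edge from~$M$ to that element.
This leads to an infinite path as before.
\end{proof}

\section{What Happened to the Two Lemmas?}\label{sec:compare}

The proof of Theorem~\ref{th2} by \citet[Section~5]{fan23} depends on the
following assertions.
\begin{enumerate}
\item[(L1)] If $I$ satisfies~$F$ and $\SPos(F^I)\subseteq J$ then $J$
  satisfies~$F^I$.
\item[(L2)] If a subset~$J$ of~$I$ satisfies~$F^I$,
  $M\in\SPos(F^I)\setminus J$, and all edges of $G^{sp}(F^I)$ that begin
  at~$M$ end in~$J$, then $I\setminus\{M\}$ satisfies~$F^I$.
\end{enumerate}
The first is quoted from \citet[Electronic Appendix~C, Lemma~F]{lif13},
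and a self-contained account would need a structural induction to
establish it. The second is proved by another induction, in which each of
the three connectives requires two cases: one is settled by the induction
hypothesis and the other by~(L1). The same division appears once more in
the proof of the theorem, because~(L2) says nothing about formulas in
which~$M$ is not strictly positive.

Both assertions are instances of our lemma, applied to~$F^I$ and read
contrapositively. For~(L1), take $X=I$ and $Y=J$. For~(L2), take $X=J$
and $Y=I\setminus\{M\}$. The common generalization is easier to prove
than~(L2) alone, for two reasons. First, no atom is distinguished in
advance, and we never have to ask which subformulas contain it. We simply
pass to a separating subformula for as long as we can. Second, when this
process stops at an implication, the freedom to change $X$ and~$Y$ lets
the induction hypothesis produce both ends of the edge.

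Changing the roles of interpretations on passing to an antecedent is a
familiar device. It is used, for instance, in the two-part induction on
positive and negative occurrences behind the Completion Lemma of
\citet{fer11b}. In our proof the two interpretations are not exchanged;
each of them is compared with the third interpretation~$I$.

\section{Conclusion}

Theorems~\ref{th1} and~\ref{th2} follow from one lemma on formulas that
separate two interpretations. The only property of reducts needed to
apply that lemma is~(R1).

Fandinno and Lifschitz point out that their results extend to infinitary
formulas, whose stable models were defined by \citet{tru12}. The proofs
in Section~\ref{sec:proofs} apply to such formulas without change,
because they make no use of the number of terms in a conjunction or
disjunction. Related first-order results have been obtained by
\citet[Theorem~4]{bar19} for completion and by \citet[Lemma~3]{fan24} for
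pointwise stable models; we have not treated first-order formulas here.

\end{document}
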